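# Newton's Method for a Quadratic Matrix Equation with Infinite Tridiagonal Coefficients: Every Rate in [1/2, 1) Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the quadratic matrix equation of a quasi-birth-and-death process with finite irreducible coefficients, Newton's method started at zero converges quadratically or with rate $1/2$. We show that this alternative fails for infinitely many phases. We treat the semi-infinite tridiagonal coefficients of a random walk in the quarter plane whose steps all have positive probability and which, outside finitely many rows, is homogeneous with zero drift. For this class we determine the root-convergence rates in terms of two explicit angles $\xi,\varphi\in(0,\pi)$. Each entry of the error has rate $2^{-\pi/\xi}$, each row sum has rate $2^{-\varphi/\xi}$, and the infinity norm has rate $\max\{1/2,2^{-\varphi/\xi}\}$. Every pair of angles occurs, so the rate in norm can be any number in $[1/2,1)$.

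*Mathematics Subject Classification.* 65H10, 15A24, 60J22.

*Key words and phrases.* Quadratic matrix equation, minimal nonnegative solvent, Newton's method, convergence rate, quasi-Toeplitz matrix, Strahler order.

## 1. Introduction

The subject of this paper is the equation

$$Q(X)=AX^2+BX+C=0, \tag{1.1}$$

in which rows and columns are indexed by $\mathbb N_0=\{0,1,2,\dots\}$. The Fréchet derivative is $Q'_X(H)=AHX+(AX+B)H$, and the Newton sequence is

$$X_0=0,\qquad X_{k+1}=X_k-(Q'_{X_k})^{-1}(Q(X_k)). \tag{1.2}$$

**Definition 1.1.** Let $\mathcal B$ be the Banach algebra of real matrices with $\|X\|=\sup_i\sum_j|X_{ij}|<\infty$. A *solvent* is a solution of (1.1) in $\mathcal B$. A nonnegative solvent $S$ is *minimal* if $S\le Y$ elementwise for all nonnegative solvents $Y$.

**Definition 1.2.** A positive sequence $\{\varepsilon_k\}$ has *rate* $\gamma$ if $\varepsilon_k^{1/k}\to\gamma$.

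If the quotients $\varepsilon_{k+1}/\varepsilon_k$ converge, their limit is the rate. Our results concern rates in the sense of Definition 1.2, and we do not prove that the quotients converge.

Put $A_1=A$, $A_0=B+I$ and $A_{-1}=C$. If these matrices are nonnegative with stochastic sum, they describe a quasi-birth-and-death (QBD) process. Its analysis rests on the minimal nonnegative solutions of (1.1) and of

$$Y=A_1+YA_0+Y^2A_{-1}; \tag{1.3}$$

see [9]. Newton's method for such equations was analyzed by Latouche [8].

Seo, Seo and Kim [11] treat finite matrices for which $A$ and $C$ are nonnegative and irreducible, $-B$ is a nonsingular irreducible M-matrix, and a positive solvent exists. By [11, Theorems 3.6 and 4.6], either $X_k$ converges quadratically to the minimal solvent $S$, or

$$\lim_{k\to\infty}\frac{\|S-X_{k+1}\|_F}{\|S-X_k\|_F}=\frac12,\qquad \|(Q'_{X_k})^{-1}\|\le \frac{c}{\|S-X_k\|_F}. \tag{1.4}$$

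More generally, Newton's method eventually gains one bit per step on finite strongly connected monotone polynomial systems [5, 12]. For the infinite tridiagonal coefficients of quarter-plane walks, Bini, Meini and Meng [2] prove quadratic convergence in $\mathcal B$ when $C\mathbf 1>A\mathbf 1$, where $\mathbf 1$ is the vector of ones. That condition excludes the following class, for which $Q'_S$ turns out to be singular.

**Assumption 1.3.**

I) The matrices $A_{-1},A_0,A_1$ are tridiagonal, $(A_a)_{ij}>0$ whenever $|i-j|\le1$, and $P=A_{-1}+A_0+A_1$ is stochastic.

II) There are $J\ge1$ and numbers $p_{ab}$, $a,b\in\{-1,0,1\}$, such that $(A_a)_{i,i+b}=p_{ab}$ for all $i\ge J$.

III) $\sum a\,p_{ab}=\sum b\,p_{ab}=0$.

Here $A$, $A_0$ and $C$ are nonnegative and irreducible, and $-B=I-A_0$ with $\|A_0\|<1$. Thus the sign and irreducibility conditions of [11] are all retained. Define

$$\sigma_{11}=\sum a^2p_{ab},\quad \sigma_{12}=\sum ab\,p_{ab},\quad \sigma_{22}=\sum b^2p_{ab},\quad \Delta=\sqrt{\sigma_{11}\sigma_{22}-\sigma_{12}^2}>0.$$

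Let $m_i>0$ be determined by $m_iP_{i,i+1}=m_{i+1}P_{i+1,i}$ and $m_i=1$ for $i\ge J$. We define the *boundary drift* $\mu$ and two angles $\xi,\varphi\in(0,\pi)$ by

$$\mu=\sum_{i<J}m_i\big((A-C)\mathbf 1\big)_i,\qquad \cot\xi=-\frac{\sigma_{12}}{\Delta},\qquad \cot\varphi=\frac{2\mu-\sigma_{12}}{\Delta}. \tag{1.5}$$

Our purpose is to find the exact rate of (1.2) under Assumption 1.3. Theorem 5.2 shows that the entries, the row sums and the norm of $S-X_k$ have the rates

$$2^{-\pi/\xi},\qquad 2^{-\varphi/\xi},\qquad \max\{1/2,\,2^{-\varphi/\xi}\},$$

respectively. In particular, the analogues in $\mathcal B$ of both statements in (1.4) are false whenever $\mu>0$. Section 6 realizes every pair of angles and derives a lower bound for finite matrices covered by [11].

The interpretation of Newton iterates through the Strahler order of trees is known [6]. Exponents that are quotients of angles are classical for reflected processes in wedges [1, 3, 10, 13], and we adapt the Lyapunov functions of those papers. The main new step is to control the Strahler order of the reflected walk, in Lemmas 2.2, 3.4 and 3.5.

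## 2. Strahler order of words

We use words in the letters $-,0,+$, which stand for $-1,0,1$. A *factor* is a block of consecutive letters. A *descent* is a word whose partial sums reach $-1$ for the first time at its last letter. Every descent has a unique expression as $-$, $0u$ or $+uv$, where $u,v$ are descents, called its *children*.

**Definition 2.1.** The *order* of a descent is given by $\operatorname{ord}(-)=1$, $\operatorname{ord}(0u)=\operatorname{ord}u$, and

$$\operatorname{ord}(+uv)=\begin{cases}\operatorname{ord}u+1,&\operatorname{ord}u=\operatorname{ord}v,\\ \max\{\operatorname{ord}u,\operatorname{ord}v\},&\text{otherwise.}\end{cases}$$

The order of an arbitrary word is the largest order of a descent among its factors, or $0$ if there is none.

The two definitions agree on descents, because a descent that starts inside a child also ends inside that child. Two facts will be used.

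**(F1)** A word of order greater than $k\ge1$ has a factor $+uv$, where $u,v$ are descents of order exactly $k$. To see this, take a shortest descent factor of order greater than $k$.

**(F2)** For $k,l\ge0$, a word of order greater than $k+l$ has $2^l$ disjoint factors of order greater than $k$. This follows by iterating (F1). In particular, a word of order greater than $l$ has at least $2^l$ letters.

**Lemma 2.2.** *For nonempty words $w_1,\dots,w_N$,*

$$2^{\operatorname{ord}(w_1\cdots w_N)}\le4\sum_{j=1}^N2^{\operatorname{ord}w_j}.$$

*Proof.* Give the cut between $w_j$ and $w_{j+1}$ the weight $2^{\operatorname{ord}w_j}+2^{\operatorname{ord}w_{j+1}}$. For a factor $v$ at a given position, let $\Psi(v)$ be the total weight of the cuts strictly inside $v$. Then $\Psi(v)\le2\sum_j2^{\operatorname{ord}w_j}$, and $\Psi(v)=0$ means that $v$ lies in a single $w_j$. It therefore suffices to prove

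$$2^{\operatorname{ord}v}\le2\Psi(v) \tag{2.1}$$

for descent factors $v$ with $\Psi(v)>0$. We use induction on the length.

Let $u$ be a child of $v$. If $\Psi(u)=0$, then $u$ lies in a word $w_j$ adjacent to a cut inside $v$, so $2^{\operatorname{ord}u}\le\Psi(v)$. If $\Psi(u)>0$, then $2^{\operatorname{ord}u}\le2\Psi(u)\le2\Psi(v)$. This proves (2.1) unless $v=+uu'$, the children have equal orders, and $\Psi(u),\Psi(u')>0$. In that case

$$2^{\operatorname{ord}v}=2^{\operatorname{ord}u}+2^{\operatorname{ord}u'}\le2\Psi(u)+2\Psi(u')\le2\Psi(v).\qquad\square$$

The next lemma is classical; compare [7].

**Lemma 2.3.** *Consider independent letters, each equal to $+$ with probability $p>0$, to $-$ with probability $p$, and to $0$ otherwise. The sequence almost surely begins with a descent, whose order exceeds $k$ with probability $2^{-k}$.*

*Proof.* The first statement is recurrence of the symmetric walk. Let $g_k$ be the probability that the order is at most $k$. Then $g_0=0$ and

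$$g_{k+1}=p+(1-2p)g_{k+1}+p(2g_kg_{k+1}-g_k^2).$$

By induction, $g_{k+1}=(1+g_k)/2=1-2^{-k-1}$. $\square$

## 3. Estimates for the random walk

Assumption 1.3 is in force in Sections 3–5, and we put $\alpha=\varphi/\xi$.

Let $Z_t=(x_t,y_t)$ be the Markov chain on $\mathbb Z\times\mathbb N_0$ that moves from $(x,i)$ to $(x+a,j)$ with probability $(A_a)_{ij}$. Its coordinates are the *level* and the *phase*. All its nonzero transition probabilities are at least some $c_0>0$.

The *layer* is the set of states with phase less than $J$. Outside the layer, $Z$ moves as the *free walk* on $\mathbb Z^2$, whose steps have distribution $(p_{ab})$. Each coordinate of the free walk is a symmetric walk with steps in $\{-1,0,1\}$. By the reflection principle, it satisfies

$$\mathbb P(\text{the coordinate does not fall by } N \text{ within } t \text{ steps})\le KN/\sqrt t. \tag{3.1}$$

Write $|(x,y)|=\max\{|x|,|y|\}$, and set

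$$\tau=\min\{t:x_t=0\},\qquad T_r=\min\{t:|Z_t|\ge r\}.$$

Let $\Omega_t$ be the order of the word formed by the first $t$ level increments.

The positive constants $K,c$ may change from line to line. They may depend on the coefficients and on the exponents in a statement, but not on $t,r,k$. They depend on the starting point only when it is said to be fixed.

We first average the drift over the layer, in the spirit of [10]. Let $D_i\in\mathbb R^2$ be the mean step from phase $i$, and put

$$D=\frac{\sum_{i<J}m_iD_i}{\sum_{i<J}m_i}=\frac{(\mu,\ \sigma_{22}/2)}{\sum_{i<J}m_i}.$$

Here the second coordinate of the numerator telescopes to $m_JP_{J,J-1}=\sigma_{22}/2$. Define $\chi_i\in\mathbb R^2$ by $\chi_i=0$ for $i\ge J-1$ and

$$m_iP_{i,i+1}(\chi_{i+1}-\chi_i)=\sum_{j\le i}m_j(D-D_j),\qquad 0\le i<J.$$

Both sides vanish for $i=J-1$. Subtracting consecutive equations gives $D_i+(P\chi)_i-\chi_i=D$ for $i<J$. Hence

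$$\tilde Z_t=(\tilde x_t,\tilde y_t)=Z_t+\chi_{y_t}$$

has mean step $D$ when $Z_t$ is in the layer, and has the same step as $Z_t$ otherwise.

**Lemma 3.1.** *Let $N_t$ be the number of times $s<t$ at which $Z_s$ is in the layer. For all states $z,z'$ and all $t,r\ge1$:*

1) $\mathbb E_zN_t\le K\sqrt t$;
2) $\mathbb E_z\max_{s\le t}|Z_s-z|\le K\sqrt t$;
3) $\mathbb P_z(y_s<r\text{ for all }s\le t)\le2e^{-ct/r^2}$;
4) $\mathbb P_z(Z_t=z')\le K/t$.

*Proof.* 1) The mean step of $\tilde y$ is a constant $\nu>0$ in the layer and $0$ outside. The mean step of $\tilde y^2$ is bounded in the layer and equals $\sigma_{22}$ outside. For a start in the layer, it follows that $\mathbb E\tilde y_t^2\le Kt$ and $\nu\,\mathbb EN_t=\mathbb E\tilde y_t-\tilde y_0\le K\sqrt t$. The strong Markov property gives the general case.

2) For $s\le t$, the process $Z_s-z$ is a martingale with bounded increments plus a term of size at most $N_t$. Apply Doob's inequality and 1).

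3) For a large constant $L$, the mean step of $\tilde y^2+L\tilde y$ is everywhere at least $c$. By optional stopping, the expected time to reach a phase at least $r$ is at most $Kr^2$ from every state. Apply Markov's inequality on successive time intervals of length $\lceil2Kr^2\rceil$.

4) We first show $\sum_{s<t}(P^s)_{ii}\le K\sqrt t$. For $i<J$ this follows from 1). For $i\ge J$, start in phase $i$. The submartingale $\max\{\tilde y_s-i,0\}$ has mean step $\sigma_{22}/2$ whenever $y_s=i$, and its mean at time $t$ is at most $K\sqrt t$ by 2).

The matrix $P$ is a self-adjoint contraction on $\ell^2(m)$. Thus $(P^{2s})_{ii}$ is nonincreasing in $s$, and so it is at most $K/\sqrt{s+1}$. The weights $m_i$ are bounded above and away from zero, so the Cauchy–Schwarz inequality gives $(P^t)_{ij}\le K/\sqrt t$.

Given the phases, the level increments are independent and take each of their three values with probability at least $c_0$. Their characteristic functions therefore have modulus at most $e^{-c\theta^2}$ on $[-\pi,\pi]$. By Fourier inversion, each value of $x_t$ has conditional probability at most $K/\sqrt t$. Multiplying the two bounds proves 4). $\square$

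The following lemma uses the method of [1, 3, 13], with one side of the quadrant absorbing.

**Lemma 3.2.** *Let $z$ have positive level.*

1) *If $0<\beta<\alpha$, then $\mathbb P_z(T_r<\tau)\le K(|z|/r)^\beta$.*
2) *If $\beta>\alpha$ and $z$ is fixed, there is $\varepsilon\in(0,1)$ such that $\mathbb P_z(T_r<\tau,\ x_{T_r}\ge\varepsilon r)\ge cr^{-\beta}$ for all large integers $r$.*

*Proof.* Define the real-linear map

$$\zeta(x,y)=\sigma_{22}x+(-\sigma_{12}+\mathrm i\Delta)y\in\mathbb C. \tag{3.2}$$

It sends the quadrant onto the sector $0\le\arg\le\xi$, and $\arg\zeta(D)=\varphi$. The image of a free step has mean zero and covariance $\sigma_{22}\Delta^2I_2$. On a slightly larger sector put

$$f(\rho e^{\mathrm i\theta})=\rho^\beta\big(\sin(\omega-\beta\theta)+\eta\big),$$

where $\omega,\eta$ will be chosen. The Laplacian of $f$ is $\eta\beta^2\rho^{\beta-2}$. On the ray $\theta=0$, its derivative in the direction $e^{\mathrm i\varphi}$ is $\beta b\rho^{\beta-1}$, where

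$$b=\sin(\omega-\varphi)+\eta\cos\varphi.$$

For $z=(x,y)$ in the quadrant with $|z|$ large, put $F(z)=f(\zeta(z+\chi_y))$ and $\rho=|\zeta(z)|$. For $x\ge1$, Taylor's formula gives

$$\mathbb E_zF(Z_1)-F(z)=\begin{cases}\frac12\sigma_{22}\Delta^2\beta^2\eta\,\rho^{\beta-2}+O(\rho^{\beta-3}),&y\ge J,\\[2pt] |\zeta(D)|\,\beta b\,\rho^{\beta-1}+O(\rho^{\beta-2}),&y<J.\end{cases} \tag{3.3}$$

1) Choose $\beta\xi<\omega<\varphi$. Take $\eta<0$ so close to zero that $b<0$ and $\sin(\omega-\beta\theta)+\eta>0$ on $[0,\xi]$. For some integer $r_0$ and all $|z|\ge r_0$, the expression (3.3) is negative and $c|z|^\beta\le F(z)\le K|z|^\beta$. The chain is invariant under shifts of the level, so $F(Z_{t\wedge\tau}+(r_0,0))$ is a positive supermartingale. Stopping it at $T_r$ proves 1).

2) We may decrease $\beta$ so that $\alpha<\beta<\pi/\xi$. Choose $\varphi<\omega<\beta\xi$. Take $\eta>0$ so small that $b>0$ and $\sin(\omega-\beta\xi)+\eta<0$. There are $r_0$ and $\varepsilon$ such that, for $|z|\ge r_0$, the expression (3.3) is positive, $F(z)\le K|z|^\beta$, and $F(z)\le0$ when $0\le x<\varepsilon|z|$.

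Let $K_0\ge0$ bound $F$ on $|z|=r_0$. Since $F(x,0)\to\infty$, there is a state $z_1$ of positive level with $|z_1|>r_0$ and $F(z_1)\ge K_0+1$. Start at $z_1$, and stop when the level is $0$ or $|Z_t|\in\{r_0,r\}$. This time is finite by Lemma 3.1, and optional stopping gives

$$K_0+1\le K_0+Kr^\beta\,\mathbb P_{z_1}(T_r<\tau,\ x_{T_r}\ge\varepsilon r).$$

Finally, the given starting point leads to $z_1$ along a fixed path of positive probability that avoids level $0$. $\square$

**Lemma 3.3.** *Let $0<\beta<\alpha$. For fixed $z$ of positive level, $\mathbb P_z(\tau>t)\le Kt^{-\beta/2}$. If also $\beta<1$, one constant $K$ serves for all $z=(1,i)$.*

*Proof.* Choose $\beta<\gamma<\alpha$ and put $r=t^{\beta/(2\gamma)}$. By Lemmas 3.1 and 3.2, uniformly in $z$,

$$\mathbb P_z(\tau>t)\le\mathbb P_z(T_r<\tau)+\mathbb P_z(T_r>t)\le K|z|^\gamma t^{-\beta/2}. \tag{3.4}$$

If $\beta<1$, take $\gamma<1$. Start at $(1,i)$, and let $\vartheta$ be the first time in the layer. The walk is free until $\vartheta$. Hence $\mathbb P(\vartheta\wedge\tau>t)\le K/\sqrt t$ by (3.1), and $\mathbb Ex_{\vartheta\wedge\tau}\le1$ by optional stopping and Fatou's lemma. On $\{\vartheta<\tau\}$ we have $|Z_\vartheta|^\gamma\le Jx_\vartheta$. Applying (3.4) at time $\vartheta$ gives

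$$\mathbb P_{(1,i)}(\tau>2t)\le Kt^{-1/2}+KJt^{-\beta/2}.\qquad\square$$

By (F2), order greater than $k$ requires at least $2^k$ steps. That bound would give only half of the correct exponent. We now show that nearly $4^k$ steps are required, except with negligible probability.

**Lemma 3.4.** *Let $0<\delta<1$ and $L>0$. For all $z$ and all $1\le t\le2^{(2-\delta)k}$,*

$$\mathbb P_z(\Omega_t>k)\le K2^{-Lk}.$$

*Proof.* First consider the free walk, and let $k\ge1$. By Lemma 2.3, a factor $+uv$ as in (F1) starts at a given step with probability at most $4^{-k}$. This event is independent of the earlier steps. Summing over the starting step gives

$$\mathbb P(\Omega_\ell>k)\le4^{-k}\,\mathbb E\ell \tag{3.5}$$

for every bounded stopping time $\ell$. We also use the identity $\mathbb E2^\Omega=1+\sum_{k\ge0}2^k\,\mathbb P(\Omega>k)$. With $\ell=t$, the free walk satisfies

$$\mathbb E2^{\Omega_t}\le2+\sum_{k\ge1}2^k\min\{1,t4^{-k}\}\le K\sqrt t. \tag{3.6}$$

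Let $\lambda$ be the time that the free phase takes to fall from $J$ to $J-1$. By (3.1) and (3.5),

$$\mathbb P(\Omega_\lambda>k)\le\mathbb P(\lambda>4^k)+4^{-k}\,\mathbb E(\lambda\wedge4^k)\le K2^{-k}.$$

Since $\Omega_t>k$ requires $2^k\le t$, it follows that

$$\mathbb E2^{\Omega_{\lambda\wedge t}}\le K\log(2t). \tag{3.7}$$

Now consider the first $t$ steps of $Z$. Cut their word immediately before and after every step taken from the layer. The piece before the first such step is controlled by (3.6). Each such step is itself a piece of order at most $1$. If it leaves the layer, the next piece is a prefix of a fresh copy of the word in (3.7). Lemma 2.2, the Markov property and Lemma 3.1 give

$$\mathbb E_z2^{\Omega_t}\le K\sqrt t+K\log(2t)\,\mathbb E_zN_t\le K\sqrt t\log(2t).$$

Fix $l$ with $2^l\delta/4\ge L$. We may assume $k\ge l$. By Markov's inequality,

$$\kappa:=\sup_z\mathbb P_z(\Omega_t>k-l)\le K2^{-\delta k/4}.$$

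Divide the path into rounds, ending a round as soon as the word read during that round has order greater than $k-l$. If $\Omega_t>k$, then by (F2) the first $2^l$ rounds are complete at time $t$. In particular, each of them lasts at most $t$ steps. By the strong Markov property, this has probability at most $\kappa^{2^l}\le K2^{-Lk}$. $\square$

**Lemma 3.5.** *Let $\beta>\alpha$, and fix $z$ of positive level. There is an integer $L$ such that, for all integers $k\ge0$ and $r\ge L2^k$,*

$$\mathbb P_z\big(Z_t=(r,r)\text{ and }\Omega_t>k\text{ for some }t<\tau\wedge T_{3r}\big)\ge cr^{-\beta}.$$

*Proof.* Choose $\alpha<\gamma<\beta$ and write $z_*=(r,r)$. Taking $L$ large ensures that $r$ is large. We join four stages by the strong Markov property.

*Stage 1.* By Lemma 3.2, with probability at least $cr^{-\gamma}$ we have $T_r<\tau$ and $x_{T_r}\ge\varepsilon r$.

*Stage 2.* By Lemma 3.1 2), there is $\varepsilon_1>0$ such that the next $\lfloor\varepsilon_1r^2\rfloor$ steps keep the walk within distance $\varepsilon r/2$ of $Z_{T_r}$, with probability at least $3/4$. By Lemma 3.1 3), there is $\varepsilon_2\in(0,\varepsilon/2)$ such that a phase at least $\varepsilon_2r$ occurs in that time interval, with probability at least $3/4$. So with probability at least $1/2$, the walk enters $[\varepsilon_2r,2r]^2$ before $\tau\wedge T_{3r}$.

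*Stage 3.* Put $\rho(z')=|\zeta(z'-z_*)|$. Choose $\varepsilon_3>0$ so that the ellipse $\rho\le3\varepsilon_3r$ lies in $[r/2,2r]^2$. Run the free walk for $r^2$ steps from a point of $[\varepsilon_2r,2r]^2$. With probability at least some $c_1>0$, it stays in $(\varepsilon_2r/2,3r)^2$ and ends where $\rho<\varepsilon_3r$. This follows from Donsker's theorem and the full support of nondegenerate Brownian motion. The bound is uniform because the rescaled starting points lie in a compact set. Such paths avoid the layer, so they have the same probability for $Z$.

The free level word begins with $N=L_12^k$ independent descents, where $L_1$ is an integer to be chosen. All of them have order at most $k$ with probability $(1-2^{-k})^N\le e^{-L_1}$. By (3.1), their total length exceeds $r^2$ with probability at most $KL_1/L$. Choose $L_1$ and then $L$ so that these two bounds add up to at most $c_1/2$. Then, with probability at least $c_1/2$, this stage also produces a factor of order greater than $k$.

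*Stage 4.* Let $h=\beta-\gamma$. In the coordinates (3.2), the Laplacian of $\rho^{-h}$ is $h^2\rho^{-h-2}$. By Taylor's formula, $\rho(Z_t)^{-h}$ is a bounded submartingale until $\rho\le\rho_0$ or $\rho\ge2\varepsilon_3r$, where $\rho_0$ is a large constant. For a start with $\rho_0<\rho<\varepsilon_3r$, the probability $p$ of the first alternative satisfies

$$(\varepsilon_3r)^{-h}\le Kp+(2\varepsilon_3r)^{-h}.$$

Hence $p\ge cr^{-h}$. From $\rho\le\rho_0$, a bounded number of steps leads to $z_*$ with probability at least $c$.

The product of the four bounds is at least $cr^{-\gamma-h}=cr^{-\beta}$. $\square$

## 4. Convergence of Newton's method

For a word $v=a_1\cdots a_l$, write $A_v=A_{a_1}\cdots A_{a_l}$. Formula (4.1) below is the tree interpretation of [6] for our equation. In infinite dimension we must also prove that each derivative has a bounded inverse.

**Theorem 4.1.** *Under Assumption 1.3, equation (1.1) has a minimal nonnegative solvent $S$, which is positive and stochastic. The sequence (1.2) is well defined in $\mathcal B$ and increases elementwise to $S$. The error $E_k=S-X_k$ satisfies*

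$$(E_k)_{ij}=\mathbb P_{(1,i)}(y_\tau=j,\ \Omega_\tau>k). \tag{4.1}$$

*Furthermore,*

$$\|E_k\|\ge2^{-k},\qquad \|(Q'_{X_k})^{-1}\|\ge2^k/\sigma_{11}. \tag{4.2}$$

*Proof.* Let $S$ be the sum of $A_v$ over all descents, so that $S_{ij}=\mathbb P_{(1,i)}(y_\tau=j)$. It is stochastic by Lemma 3.3. It is positive because $S\ge\sum_lA_0^lC$. The decomposition of descents gives $S=C+A_0S+AS^2$. By induction on $l$, every nonnegative solvent dominates the sum over descents of length at most $l$. Thus $S$ is minimal.

Let $G_k$ be the sum of $A_v$ over descents of order at most $k$. The descent $+uv$ has order at most $k+1$ exactly when both children have order at most $k+1$ and at least one has order at most $k$. Hence $G_0=0$ and

$$G_{k+1}=C+A_0G_{k+1}+A(G_kG_{k+1}+G_{k+1}G_k-G_k^2).$$

This says that $Q'_{G_k}(G_{k+1}-G_k)=-Q(G_k)$. Consequently $Q(G_{k+1})=A(G_{k+1}-G_k)^2\ge0$, and also $Q(G_0)=C\ge0$.

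To prove invertibility, put $X=G_k$, $E=S-X$ and $e=E\mathbf 1$. A single descent of order $k+1$ shows that $\varepsilon\mathbf 1\le e\le\mathbf 1$ for some $\varepsilon\in(0,1)$ depending on $k$. Thus $\|X\|\le1-\varepsilon$. Multiply the identity

$$E-(A_0+AX)E-AES=Q(X)$$

by $\mathbf 1$ to obtain $(A_0+AX+A)e\le e$. The nonnegative matrix $U=A_0+AX+(1-\varepsilon)A$ therefore satisfies

$$Ue\le e-\varepsilon Ae\le(1-c_0\varepsilon^2)e,\qquad \|U^l\|\le\varepsilon^{-1}(1-c_0\varepsilon^2)^l.$$

Write $-Q'_X=\mathrm{id}-\mathcal L$, where $\mathcal L(H)=(A_0+AX)H+AHX$. With elementwise absolute values, $|\mathcal L(H)|\mathbf 1\le U|H|\mathbf 1$. Hence $\|\mathcal L^l\|\le\|U^l\|$, and $\sum_l\mathcal L^l$ is a bounded inverse of $-Q'_X$. It follows that $X_k=G_k$. This gives monotone convergence and (4.1).

If $i$ is at least $J$ plus the length of $v$, then $(A_v\mathbf 1)_i$ is obtained from $A_v$ by replacing $A_{\pm1}$ with $\sigma_{11}/2$ and $A_0$ with $1-\sigma_{11}$. By taking finite subsums, we see that the norm of any sum of products $A_v$ is at least its value under this substitution. By Lemma 2.3, the substitution turns $E_k$ into $2^{-k}$ and $\mathcal L^l(I)$ into $(1-\sigma_{11}2^{-k})^l$. Summing over $l$ proves (4.2). $\square$

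## 5. Convergence rate for zero drift

Let $\Lambda=\operatorname{diag}(m_i)$, and define the reversed coefficients by $\hat A_a=\Lambda^{-1}A_{-a}^T\Lambda$. A hat marks quantities formed from them. For states of positive level, put $q_t(z,z')=\mathbb P_z(Z_t=z',\ \tau>t)$.

**Lemma 5.1.** *The reversed coefficients satisfy Assumption 1.3, with $\hat\xi=\xi$ and $\hat\varphi=\pi-\varphi$. If $z,z'$ have phases $y,y'$, then*

$$m_y\,q_t(z,z')=m_{y'}\,\hat q_t(z',z). \tag{5.1}$$

*Proof.* The reversed coefficients sum to $P$. They satisfy II) with $J+1$ and $\hat p_{ab}=p_{-a,-b}$. So the weights $m_i$ and the second moments are unchanged. Moreover,

$$\hat\mu=\sum_{i\le J}\sum_jm_j(C-A)_{ji}=-\mu-(C-A)_{J,J+1}+(C-A)_{J+1,J}=\sigma_{12}-\mu.$$

Thus $\cot\hat\varphi=-\cot\varphi$. Reversing each path gives (5.1). $\square$

We can now prove the main theorem.

**Theorem 5.2.** *Let Assumption 1.3 hold, and let $\xi,\varphi$ be given by (1.5). For all fixed $i,j\in\mathbb N_0$, the errors of the Newton sequence (1.2) satisfy*

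$$\lim_{k\to\infty}\big((E_k)_{ij}\big)^{1/k}=2^{-\pi/\xi}, \tag{5.2}$$

$$\lim_{k\to\infty}\big((E_k\mathbf 1)_i\big)^{1/k}=2^{-\varphi/\xi}, \tag{5.3}$$

$$\lim_{k\to\infty}\|E_k\|^{1/k}=\max\{1/2,\ 2^{-\varphi/\xi}\}. \tag{5.4}$$

*Proof.* By Lemma 5.1, $\alpha+\hat\alpha=\pi/\xi$.

*Upper bounds.* Let $0<\beta<\alpha$, $0<\hat\beta<\hat\alpha$, $0<\delta<1$ and $t=\lfloor2^{(2-\delta)k}\rfloor$. By (4.1) and Lemmas 3.3 and 3.4,

$$(E_k\mathbf 1)_i\le\mathbb P_{(1,i)}(\tau>t)+\mathbb P_{(1,i)}(\Omega_t>k)\le K2^{-(1-\delta/2)\beta k}.$$

If $\beta<1$, the constant is independent of $i$. Letting $\delta\to0$ and $\beta\to\alpha$, or $\beta\to\min\{\alpha,1\}$, gives the upper bounds in (5.3) and (5.4).

For an entry we split the path into three parts, as is usual for walks in cones [4]. Let $z_0=(1,i)$ and $z_1=(1,j')$ with $|j'-j|\le1$. For $s\ge3$ and $u=\lfloor s/3\rfloor$, Lemma 3.1 4), formula (5.1) and Lemma 3.3 give

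$$\begin{aligned}q_s(z_0,z_1)&=\sum_{z,z'}q_u(z_0,z)\,q_{s-2u}(z,z')\,q_u(z',z_1)\\&\le\frac Ks\,\mathbb P_{z_0}(\tau>u)\,\hat{\mathbb P}_{z_1}(\tau>u)\le Ks^{-1-(\beta+\hat\beta)/2}.\end{aligned}$$

If $\tau=s+1$ and $y_\tau=j$, then $Z_s$ is one of these states $z_1$. Summing over $j'$ and $s\ge t$, we obtain for large $k$

$$(E_k)_{ij}\le Kt^{-(\beta+\hat\beta)/2}+\mathbb P_{(1,i)}(\Omega_t>k)\le K2^{-(1-\delta/2)(\beta+\hat\beta)k}.$$

This gives the upper bound in (5.2).

*Lower bounds.* Let $\beta>\alpha$ and $\hat\beta>\hat\alpha$. Put $r=L2^k$, where $L$ is valid in Lemma 3.5 both for the walk from $(1,i)$ and for the reversed walk from $(1,j)$. Then $(E_k\mathbf 1)_i\ge cr^{-\beta}$, which gives the lower bound in (5.3). Together with (4.2), it gives the lower bound in (5.4).

By Lemma 3.5 and the strong Markov property,

$$(E_k)_{ij}\ge cr^{-\beta}\,\mathbb P_{(r,r)}(y_\tau=j).$$

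By (5.1) and Lemma 3.5 for the reversed walk,

$$\mathbb P_{(r,r)}(y_\tau=j)\ge C_{jj}\sum_sq_s\big((r,r),(1,j)\big)\ge c\sum_s\hat q_s\big((1,j),(r,r)\big)\ge cr^{-\hat\beta}.$$

Hence $(E_k)_{ij}\ge c2^{-(\beta+\hat\beta)k}$, which completes the proof. $\square$

**Corollary 5.3.** *Under Assumption 1.3, $Q'_S$ is not invertible on $\mathcal B$. The rate of $\|E_k\|$ is $1/2$ if and only if $\mu\le0$. If $\mu>0$, the rate exceeds $1/2$, and $\|(Q'_{X_k})^{-1}\|\,\|E_k\|$ grows at least exponentially.*

*Proof.* By (5.4), $X_k\to S$ in norm. If $Q'_S$ were invertible, the inverses in (4.2) would be bounded. The other statements follow from (4.2) and (5.4), since $\varphi<\xi$ is equivalent to $\mu>0$. $\square$

The two equations of one QBD process can have different rates.

**Corollary 5.4.** *Under Assumption 1.3, Newton's method for (1.3), started at zero, converges in the norm $\|Y^T\|$ with rate*

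$$\max\{1/2,\ 2^{-(\pi-\varphi)/\xi}\}.$$

*If $\sigma_{12}>0$, this rate or the rate (5.4) exceeds $1/2$, whatever the first $J$ rows are. The smaller of the two rates is always less than $1/\sqrt2$.*

*Proof.* The map $Y\mapsto\Lambda^{-1}Y^T\Lambda$ is a linear isomorphism of the normed spaces involved. It carries (1.3) to (1.1) with the reversed coefficients, and so it carries Newton iterates to Newton iterates. Apply Theorem 5.2 and Lemma 5.1. The last two statements follow from $\mu+\hat\mu=\sigma_{12}$ and $\max\{\varphi,\pi-\varphi\}/\xi>1/2$. $\square$

## 6. Examples

**Example 6.1.** Let $W$ be the semi-infinite tridiagonal matrix with $1/9$ on all three diagonals, and let $e_0$ be the first unit vector. Take

$$A=W+\tfrac13e_0e_0^T,\qquad B=W-I,\qquad C=W.$$

Assumption 1.3 holds with $J=1$, $m_0=1$, $\sigma_{12}=0$, $\Delta=2/3$ and $\mu=1/3$. Thus $\xi=\pi/2$ and $\varphi=\pi/4$. The norm and each row sum of the Newton error have rate $1/\sqrt2$, while each entry has rate $1/4$. The rate for (1.3) in Corollary 5.4 is $1/2$.

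**Example 6.2.** Let $\xi,\varphi\in(0,\pi)$ be arbitrary. Choose $|\cos\xi|<s<1$, put $g_0=1-s$ and $g_{\pm1}=s/2$, and define

$$p_{ab}=g_ag_b\Big(1-\frac{ab\cos\xi}{s}\Big),\qquad \mu=\frac s2(\sin\xi\cot\varphi-\cos\xi).$$

Take $J=1$. For $h>0$ small enough that these entries are positive, put

$$(A_a)_{01}=\frac h3,\qquad (A_a)_{00}=\frac{1-h}3+\frac{ah\mu}{s}.$$

Then Assumption 1.3 holds, with $\sigma_{11}=\sigma_{22}=s$, $\sigma_{12}=-s\cos\xi$ and $m_0=s/(2h)$. Formula (1.5) returns the prescribed $\mu$, $\xi$ and $\varphi$.

Consequently, the rates that occur under Assumption 1.3 are exactly the following.

| Measure of the error | Rate | Set of values |
|---|---|---|
| one entry | $2^{-\pi/\xi}$ | $(0,1/2)$ |
| one row sum | $2^{-\varphi/\xi}$ | $(0,1)$ |
| norm | $\max\{1/2,2^{-\varphi/\xi}\}$ | $[1/2,1)$ |

Taking $\varphi=\pi/2$ and $\xi\to\pi$ shows that the constant $1/\sqrt2$ in Corollary 5.4 is best possible.

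Finally, we return to finite matrices. For $n\ge3$, form $n\times n$ coefficients from Example 6.2 by keeping rows $0,\dots,n-2$ and putting

$$(A^{(n)}_a)_{n-1,n-1-b}=(A_{-a})_{0b},\qquad b=0,1.$$

Their entries belong to a finite set independent of $n$.

**Corollary 6.3.** *These finite equations satisfy the hypotheses of [11] stated in Section 1, and the derivative at the minimal solvent $S^{(n)}$ is singular. For every $\beta>\varphi/\xi$ there are $c,K>0$, independent of $n$ and $k$, such that the Newton iterates started at zero satisfy*

$$\|S^{(n)}-X^{(n)}_k\|\ge c\,2^{-\beta k}\qquad\text{whenever } n\ge K2^k.$$

*Proof.* We omit the superscript $(n)$. The sign and irreducibility conditions are immediate. The walk is invariant under $(x,y)\mapsto(-x,n-1-y)$. Hence the stationary vector $u$ of $P$ satisfies $u^T(A-C)\mathbf 1=0$. For an irreducible QBD process with finitely many phases, this condition implies that $S$ is stochastic [9, Chapter 7]. As before, $S$ is positive.

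Put $V=I-A_0-AS-A$. Then $V(I-S)=I-P$ and $u^TV\mathbf 1=0$. Thus $u^TV$ is a left fixed vector of $S$ with sum zero, and it vanishes by the Perron–Frobenius theorem. It follows that $u^TQ'_S(H)\mathbf 1=-u^TVH\mathbf 1=0$ for all $H$, so $Q'_S$ is singular.

The proof of (4.1) applies to these finite matrices. Use Lemma 3.5 with $z=(1,0)$ and $r=L2^k$. Its event involves only phases below $3r$, so it has the same probability for the finite walk when $n>3r$. The sum of row $0$ of the error is then at least $cr^{-\beta}$. $\square$

In particular, for every $\gamma\in(0,1)$ there is such a family for which no bound $\|S^{(n)}-X_k^{(n)}\|\le K\gamma^k$ holds with $K$ independent of $n$, although the alternative of [11] applies to each member of the family.
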